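\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Cinf}{\mathcal{C}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Distributed Tracking MPC with Reconfigurable Terminal Ingredients:\\
An Explicit, Horizon-Independent Exponential Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Terminal ingredients that are recomputed online give distributed Model Predictive Control (MPC) large feasible regions, but the existing schemes of this kind come with no convergence rate. We consider linear networks with compact polytopic constraints, an equilibrium target with relative constraint margin $\varepsilon$, and the usual offline distributed controller with a separable Lyapunov function. We modify the cost and the terminal constraint of the scheme of Aboudonia et al. The new problem is convex and distributed, and its feasible region contains theirs scaled by $1-\varepsilon$. When it is solved exactly, the closed loop is recursively feasible and exponentially stable on the whole feasible region. The rate is an explicit function of $\varepsilon$ and of three constants of the offline design. It does not depend on the horizon or the initial state. For families of networks in which these constants are uniform, it does not depend on the size or the graph of the network either. The loss with respect to infinite-horizon optimal control decays with the horizon at the same rate. Examples show that standard MPC for tracking can need a number of steps proportional to the network size in such a family, and that the unmodified scheme can fail to converge even though its terminal weight satisfies the offline design inequalities.
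\end{abstract}

\section{Introduction}

Distributed Model Predictive Control (MPC) is meant for large networks, so its guarantees should remain informative as the number $M$ of subsystems grows. For piecewise constant references, the standard approach is MPC for tracking \cite{limon}, which optimizes an artificial equilibrium and uses a maximal invariant terminal set. Distributed versions appear in \cite{ferramosca,conte13}. To combine a distributed structure with a large feasible region, local terminal sets can be computed online \cite{darivianakis}. Aboudonia, Eichler, Cordiano, Banjac and Lygeros \cite{rti} apply this idea to tracking. Their scheme, called RTI, optimizes local ellipsoids and affine terminal controllers at every step, and their main theorem states recursive feasibility and asymptotic stability. A variant with a fixed terminal gain is given in \cite{dst}. Neither paper gives a rate.

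For centralized tracking schemes, exponential stability is proved in \cite[Theorem 8]{koehler20} and \cite[Theorem 1]{koehler23}. The latter paper also recovers infinite-horizon optimality in the limit of long horizons. These proofs move the artificial equilibrium only when the full state is close to it. The guaranteed decrease therefore contains the squared ratio between the radius of a terminal region and the diameter of the set of equilibria, which is typically of order $1/M$. The proofs also bound the value function by a multiple of the current squared error, as does relaxed dynamic programming \cite{gruene}. On the whole feasible region, this multiple can grow with the horizon.

In this work, we give a scheme with reconfigurable terminal ingredients whose rate has neither dependence. We use the network model and the offline data of \cite{rti}, assume that the target has a constraint margin $\varepsilon>0$, and assume exact online optimization. If the initial state $x^0$ is feasible for some horizon $\tau$, then for every horizon $T\ge\max\{\tau,1\}$ the optimal value along the closed loop satisfies
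\[
V_T(x^k)\le(1-\mu)^{k-\tau-1}V_\tau(x^0),\qquad
\mu=\frac{1-\rho}{2}\min\Big\{\frac{\varepsilon}{L},\frac1{\kappa^2}\Big\}.
\]
Here $\rho$, $\kappa$ and $L$ describe the offline linear controller relative to the weights and constraints. They can be chosen independently of $M$ when that controller is uniformly stable subsystem by subsystem and the local data are uniform (Remark~\ref{rem:uniform}). No condition on the graph is needed, and the constraints along the horizon are not tightened. The closed-loop cost exceeds the infinite-horizon optimum by at most $(1-\mu)^{T-\tau}V_\tau(x^0)$. The results hold both for the sum and for the maximum of the local costs.

The scheme differs from RTI, and it has to. We show that the stability constraints of RTI certify a reweighted Lyapunov function rather than its terminal cost, and that its closed loop can fail to converge from a feasible state. We remove these constraints, penalize the terminal ingredients themselves, and reserve a fraction $\varepsilon$ of the constraints for the offline controller at the end of the horizon. At equal horizon, the feasible region contains that of RTI scaled by $1-\varepsilon$.

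Several parts of the construction are borrowed. The ellipsoidal parametrization and its invariance condition come from \cite{darivianakis,rti}. Splitting a state between invariant sets is the idea of interpolation-based control \cite{bacic,nguyen}. Contractive and maximal admissible sets are classical \cite{blanchini,gilbert}, and families of contractive sets are used to build terminal costs in \cite{mulagaleti}. Penalizing a free terminal equilibrium with a large weight follows \cite{fagiano}. The step we believe to be new is the stability argument. It compares the optimal prediction with a convex combination of the shifted prediction and the \emph{future closed-loop trajectory}, and so obtains a rate without bounding the value function by the stage cost.

Section 2 states the assumptions and Section 3 defines the scheme. The main theorem is in Section 4. Section 5 treats sharpness and the two comparisons, and Section 6 concludes.

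\section{Problem Formulation}

Subsystem $i\in\{1,\dots,M\}$ has state $x_i$, input $u_i$ and a set of neighbours $\N_i\ni i$, whose states are collected in $x_{N_i}$. Its dynamics and polytopic constraints are
\[
x_i^+=A_ix_{N_i}+B_iu_i,\qquad x_{N_i}\in\X_{N_i},\qquad u_i\in\U_i .
\]
Globally we write $x^+=Ax+Bu$ and $z=(x,u)\in\Z=\X\times\U$. A sequence $z(0),z(1),\dots$ is \emph{admissible} if it obeys the dynamics and lies in $\Z$. We denote by $\Cinf$ the set of initial states of infinite admissible sequences. No controller can satisfy the constraints forever from a state outside $\Cinf$.

Positive definite weights $Q_i,R_i$ define the local seminorms $\|z\|_i^2=\|x_{N_i}\|_{Q_i}^2+\|u_i\|_{R_i}^2$. Throughout, $\|\cdot\|$ is one of the two norms given by
\[
\|z\|_{\rm sum}^2=\sum_i\|z\|_i^2=\|x\|_Q^2+\|u\|_R^2,\qquad \|z\|_{\max}=\max_i\|z\|_i .
\]
The stage cost for a target $z_r=(x_r,u_r)$ is $\ell(z)=\|z-z_r\|^2$. The \emph{sum cost} is the usual quadratic tracking cost, and the \emph{max cost} measures the worst subsystem. We write $V_\infty(x)$ for the infimum of $\sum_{t\ge0}\ell(z(t))$ over infinite admissible sequences starting at $x$. The following two assumptions are in force throughout.

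\begin{assumption}\label{as:target}
The set $\Z$ is compact and contains the origin in its interior. For a design parameter $\varepsilon\in(0,1)$, the target $z_r$ is an equilibrium in $(1-\varepsilon)\Z$.
\end{assumption}

\begin{assumption}\label{as:offline}
There are a matrix $P=\diag(P_1,\dots,P_M)\succ0$ and a gain $K_0$, whose $i$-th block row acts only on $x_{N_i}$, such that $A_0=A+BK_0$ satisfies $A_0^\top PA_0+Q+K_0^\top RK_0\preceq P$.
\end{assumption}

Every equilibrium in the interior of $\Z$ is an allowed target for small enough $\varepsilon$. Assumption~\ref{as:offline} is delivered by the offline design of \cite{conte16}, on which \cite{rti} relies. Controllability is not needed.

We now define the three constants. Put $Ew=(w,K_0w)$. Fix $\rho\in(0,1)$ larger than the spectral radius of $A_0$, a norm $|\cdot|$ on the state space and a number $\kappa$ such that, for all $w,x,u$,
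\begin{equation}\label{eq:norm}
|A_0w|\le\rho|w|,\qquad \|Ew\|\le|w|,\qquad |x|\le\kappa\|(x,u)\| .
\end{equation}
For the sum cost, take $|w|=\|w\|_P$, any $\kappa$ with $P\preceq\kappa^2Q$, and $\rho^2>1-\kappa^{-2}$. For the max cost, take $|w|=\max_{t\ge0}\rho^{-t}\|EA_0^tw\|_{\max}$. The set
\[
\Omega=\{w:\ EA_0^tw\in\rho^t\Z\ \text{ for all }t\ge0\}
\]
is a compact convex neighbourhood of the origin. Hence, for some $L$,
\begin{equation}\label{eq:omega}
A_0\Omega\subseteq\rho\,\Omega,\qquad E\Omega\subseteq\Z,\qquad \X-\X\subseteq L\Omega ,
\end{equation}
where $\X-\X=\{x-x':x,x'\in\X\}$. Necessarily $\kappa\ge1$ and $L\ge1$. We set
\begin{equation}\label{eq:mu}
\mu=\frac{1-\rho}{2}\min\Big\{\frac{\varepsilon}{L},\frac1{\kappa^2}\Big\}.
\end{equation}
Finally, $D$ is the diameter of $\Z$ and $r$ is the radius of the largest ball about the origin contained in $\Z$, both in the norm $\|\cdot\|$. For $\|\cdot\|_{\max}$ we write $D_{\max}$ and $r_{\max}$.

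\begin{remark}\label{rem:uniform}
Since $A_0$ is Schur stable, there are $\kappa_0$ and $\rho_0\in(0,1)$ with
\begin{equation}\label{eq:agentwise}
\|EA_0^tx\|_{\max}\le\kappa_0\rho_0^t\|(x,0)\|_{\max}\qquad\text{for all }x\text{ and }t\ge0 .
\end{equation}
Let $\rho>\rho_0$. For $w\in\X-\X$ we get $\|EA_0^tw\|_{\max}\le\kappa_0D_{\max}\rho^t$, so we may take
\[
L=\kappa_0D_{\max}/r_{\max}.
\]
For the max cost we may also take $\kappa=\kappa_0$. We call a family of networks \emph{uniform} if its members share $\varepsilon$, $\kappa_0$ and $\rho_0$, a bound on $D_{\max}/r_{\max}$ and, for the sum cost, a bound $P\preceq\kappa^2Q$. In a uniform family, one value of $\mu$ serves all members.

If $N\ge1$ and $(\rho/\rho_0)^N\ge L$, then \eqref{eq:agentwise} gives
$\|E(A_0/\rho)^Nw\|_{\max}\le(r_{\max}/D_{\max})\|Ew\|_{\max}$.
Thus only the indices $t<N$ matter in the definitions of $\Omega$ and of $|\cdot|$ for the max cost.
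\end{remark}

\section{Distributed MPC Scheme}

The reconfigurable ingredients are collected in $\vartheta=(c,v,a,Y)$. Here $c$ is a state, $v$ is an input, $a=(a_1,\dots,a_M)\ge0$ contains the radii, and $Y$ is a matrix whose $i$-th block row maps $s$ to $Y_is_{N_i}$. With $\Lambda=\diag(a_1I,\dots,a_MI)$ and $\B=\{s:\|s_i\|_{P_i}\le1\ \forall i\}$, define
\[
\zeta(\vartheta,s)=(c+\Lambda s,\ v+Ys),\qquad
\X_f(\vartheta)=c+\Lambda\B=\{y:\|y_i-c_i\|_{P_i}\le a_i\ \forall i\}.
\]
The affine terminal controller $Kx+d$ of \cite{rti} corresponds to $Y=K\Lambda$ and $v=Kc+d$.

Let $\Theta$ be the set of $\vartheta$ that satisfy two conditions. The first is $\zeta(\vartheta,\B)\subseteq\Z$. The second is that, for every $i$, there are $\nu_{ij}\ge0$ with
\begin{equation}\label{eq:lmi}
\begin{bmatrix}
a_iP_i^{-1}&A_i\Lambda_{N_i}+B_iY_i&A_ic_{N_i}+B_iv_i-c_i\\
\ast&\sum_{j\in\N_i}\nu_{ij}P_{ij}&0\\
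\ast&\ast&a_i-\sum_{j\in\N_i}\nu_{ij}
\end{bmatrix}\succeq0 ,
\end{equation}
where $s_{N_i}^\top P_{ij}s_{N_i}=\|s_j\|_{P_j}^2$. This linear matrix inequality (LMI) is the invariance condition of \cite[Proposition 3.1]{rti}.

For each facet of $\Z$, the first condition reads $\sum_j\|g_j\|_{P_j^{-1}}\le\gamma$ with $g_j$ and $\gamma$ affine in $\vartheta$, as in \cite{dst}. It is equivalent to the corresponding LMI of \cite[Propositions 3.2 and 3.3]{rti}, with multipliers $\frac12\|g_j\|_{P_j^{-1}}$. Unlike RTI, we allow zero radii, do not require $(c,v)$ to be an equilibrium, and impose no stability LMI.

\begin{prop}\label{prop:theta}
The set $\Theta$ is compact and convex. It contains $\vartheta_z:=(x,u,0,0)$ for every equilibrium $z=(x,u)\in\Z$. If $\vartheta\in(1-\varepsilon)\Theta$ and $s\in\B$, then
\[
\zeta(\vartheta,s)\in(1-\varepsilon)\Z\qquad\text{and}\qquad[A\ B]\,\zeta(\vartheta,s)\in\X_f(\vartheta).
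\]
\end{prop}
\begin{proof}
The conditions are closed and convex in $(\vartheta,\nu)$. The first bounds $\vartheta$, and \eqref{eq:lmi} gives $\nu_{ij}\le a_i$. For $\vartheta_z$, take $\nu=0$. The first inclusion holds because $\zeta$ is linear in $\vartheta$. Since \eqref{eq:lmi} is homogeneous, it also holds on $(1-\varepsilon)\Theta$. Let $e_i$ be the $i$-th block of $[A\ B]\zeta(\vartheta,s)-c$. Testing \eqref{eq:lmi} with $(-\xi,s_{N_i},1)$ gives $\xi^\top e_i\le a_i$ whenever $\|\xi\|_{P_i^{-1}}\le1$. Hence $\|e_i\|_{P_i}\le a_i$.
\end{proof}

Next we assign a cost to $\vartheta$. Let $\B_j$ consist of the elements of $\B$ that vanish outside block $j$, and put
\[
\chi_i(\vartheta)=\|(c,v)-z_r\|_i+\sum_{j\in\N_i}\max_{s\in\B_j}\|(\Lambda s,Ys)\|_i .
\]
Each maximum is the spectral norm of a matrix that is linear in $\vartheta$. Set $\chi=(\sum_i\chi_i^2)^{1/2}$ for the sum cost and $\chi=\max_i\chi_i$ for the max cost.

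\begin{prop}\label{prop:chi}
The function $\chi$ is continuous and convex. It satisfies $\chi(\vartheta_z)=\|z-z_r\|$, and $\|\zeta(\vartheta,s)-z_r\|\le\chi(\vartheta)$ for all $s\in\B$.
\end{prop}
\begin{proof}
The $\chi_i$ are nonnegative, continuous and convex, and $\chi$ is a monotone norm of them. The value at $\vartheta_z$ is immediate. The quantity $\|\zeta(\vartheta,s)-z_r\|_i$ depends on $s$ only through $s_{N_i}$, so the triangle inequality bounds it by $\chi_i(\vartheta)$.
\end{proof}

The MPC problem at state $x$ is
\begin{equation}\label{eq:mpc}
\begin{aligned}
V_T(x)=\min_{z(\cdot),\,y,\,w,\,\vartheta}\quad&\sum_{t=0}^{T-1}\ell(z(t))+\frac{2}{1-\rho}|w|^2+\frac3\mu\chi(\vartheta)^2\\
\text{s.t.}\quad&x(0)=x,\\
&x(t+1)=Ax(t)+Bu(t),\quad z(t)\in\Z\quad(0\le t<T),\\
&x(T)=y+w,\quad y\in\X_f(\vartheta),\quad\vartheta\in(1-\varepsilon)\Theta,\quad w\in\varepsilon\Omega .
\end{aligned}
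\end{equation}
The constraints define a compact convex set and do not involve the target. We denote the set of feasible states by $\F_T$. The case $T=0$ is used in the analysis, so that $V_0$ is the terminal cost and $\F_0$ is the terminal region. At time $k$, the controller solves \eqref{eq:mpc} at $x^k$ and applies the first input $u^k$ of any minimizer. We write $z^k=(x^k,u^k)$.

\begin{prop}\label{prop:region}
If $x$ is feasible for RTI, or for the scheme of \cite{dst}, with the same $P$ and horizon $T$, then $(1-\varepsilon)x\in\F_T$.
\end{prop}
\begin{proof}
Both schemes provide an admissible sequence and some $\vartheta\in\Theta$ with $x(T)\in\X_f(\vartheta)$. Scale them by $1-\varepsilon$ and take $w=0$.
\end{proof}

\begin{remark}
Problem \eqref{eq:mpc} is a semidefinite program. By Remark~\ref{rem:uniform}, the constraint $w\in\varepsilon\Omega$ can be imposed through $w(0)=w$, $w(t+1)=A_0w(t)$ and $Ew(t)\in\varepsilon\rho^t\Z$ for $t<N$. With the sum cost, every constraint and every cost term then involves a single neighbourhood, so distributed optimization applies as in \cite{rti}. With the max cost, the subsystems must also agree on $T+2$ scalar epigraph variables.
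\end{remark}

\section{Feasibility and Stability}

The analysis rests on three lemmas, whose proofs are in the Appendix. For $\theta=0$, the first is the usual terminal decrease condition. For $\theta=\mu$, it says that the successor state can also be pulled towards any point of $\X$ at a controlled cost.

\begin{lemma}\label{lem:terminal}
For every $x\in\F_0$ there is an input $u$ with $z=(x,u)\in\Z$ and the following property. For all $\hat z=(\hat x,\hat u)\in\Z$ and $\theta\in\{0,\mu\}$, the state $x'=(1-\theta)(Ax+Bu)+\theta\hat x$ lies in $\F_0$, and
\[
V_0(x')\le(1-\theta)\big(V_0(x)-\ell(z)\big)+\frac\theta\mu\,\ell(\hat z).
\]
\end{lemma}

The second lemma compares the value function with an arbitrary admissible sequence. This sequence need not satisfy any terminal constraint.

\begin{lemma}\label{lem:horizon}
Let $T\ge0$ and $x\in\F_T$. Then $x\in\F_{T+1}$ and $V_{T+1}(x)\le V_T(x)$. Moreover, every admissible sequence $\hat z(0),\dots,\hat z(T+1)$ starting at $x$ satisfies
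\begin{equation}\label{eq:key}
V_{T+1}(x)-\sum_{t=0}^{T+1}\ell(\hat z(t))\le(1-\mu)\Big(V_T(x)-\sum_{t=0}^{T}\ell(\hat z(t))\Big).
\end{equation}
\end{lemma}

The third lemma bounds the initial cost and the horizon needed for feasibility. Its proof is an interpolation argument in the spirit of \cite{nguyen}. For $\delta\in(0,1]$, put
\[
\tau_\delta=\Big\lceil\frac{2L}{1-\rho}\ln\frac1\delta\Big\rceil+\Big\lceil\frac1{1-\rho}\ln\frac1\varepsilon\Big\rceil .
\]

\begin{lemma}\label{lem:initial}
If $|x-x_r|\le\varepsilon r$, then $x\in\F_0$ and $V_0(x)\le\frac2{1-\rho}|x-x_r|^2$. If $x\in(1-\delta)\Cinf$, then $x\in\F_{\tau_\delta}$ and
\[
V_{\tau_\delta}(x)\le\Big(\tau_\delta+\frac4\mu\Big)D^2\min\Big\{1,\frac{|x-x_r|^2}{\varepsilon^2r^2}\Big\}.
\]
\end{lemma}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:target} and~\ref{as:offline} hold, and consider the controller \eqref{eq:mpc} with either cost and horizon $T\ge1$. Let $x^0\in\F_\tau$ for some $\tau\in\{0,\dots,T\}$.
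\begin{enumerate}
\item[(i)] The problem is feasible and $z^k\in\Z$ for all $k\ge0$. This remains true if the target changes arbitrarily among the equilibria in $(1-\varepsilon)\Z$.
\item[(ii)] For a constant target and all $k\ge0$,
\begin{equation}\label{eq:rate}
\sum_{j\ge k}\|z^j-z_r\|^2\le V_T(x^k)\le(1-\mu)^{k-\tau-1}V_\tau(x^0).
\end{equation}
The state $x_r$ is exponentially stable with region of attraction $\F_T$.
\item[(iii)] For a constant target,
\[
\sum_{k\ge0}\|z^k-z_r\|^2\le V_\infty(x^0)+(1-\mu)^{T-\tau}V_\tau(x^0).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\ell_k=\ell(z^k)$. By Lemma~\ref{lem:horizon}, $x^0\in\F_T$. If $x^k\in\F_T$, then deleting the first stage of the optimal solution shows that $x^{k+1}\in\F_{T-1}\subseteq\F_T$. These sets do not depend on the target, which proves (i). For a constant target, the same argument and Lemma~\ref{lem:horizon} give
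\begin{equation}\label{eq:decrease}
V_T(x^{k+1})\le V_{T-1}(x^{k+1})\le V_T(x^k)-\ell_k .
\end{equation}
Summation gives the first inequality in \eqref{eq:rate}.

By (i), the whole closed-loop trajectory exists and is admissible. It may therefore serve as the comparison sequence in Lemma~\ref{lem:horizon}. Whenever $x^k\in\F_t$, define
\[
\Phi_{t,k}=V_t(x^k)-\sum_{j=k}^{k+t}\ell_j .
\]
Inequality \eqref{eq:key} and the second inequality in \eqref{eq:decrease} give, respectively,
\[
\Phi_{t+1,k}\le(1-\mu)\Phi_{t,k},\qquad \Phi_{T-1,k+1}\le\Phi_{T,k}.
\]
Together they imply $\Phi_{T,k+1}\le(1-\mu)\Phi_{T,k}$. Now follow the pairs
\[
(t,k)=(\tau,0),\ (\tau+1,0),\ \dots,\ (T,0),\ (T,1),\ (T,2),\ \dots
\]
Starting from $\Phi_{\tau,0}\le V_\tau(x^0)$, we obtain $\Phi_{t,k}\le(1-\mu)^{t+k-\tau}V_\tau(x^0)$ for each of them. On the other hand, \eqref{eq:decrease} and $V_T\le V_t$ give
\[
V_T(x^{k+t+1})\le V_T(x^k)-\sum_{j=k}^{k+t}\ell_j\le\Phi_{t,k}.
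\]
The index $k+t+1$ runs through all integers larger than $\tau$, so \eqref{eq:rate} holds at these times. At earlier times it follows from $V_T(x^k)\le V_T(x^0)\le V_\tau(x^0)$.

The function $V_T$ is bounded on $\F_T$. Near $x_r$ it is at most $\frac2{1-\rho}|x-x_r|^2$, by Lemmas~\ref{lem:horizon} and~\ref{lem:initial}. Hence $V_T(x)\le C|x-x_r|^2$ on $\F_T$ for some $C$. Since $|x^k-x_r|^2\le\kappa^2\ell_k$, inequality \eqref{eq:rate} with $\tau=T$ gives exponential stability. This proves (ii).

Finally, let $\hat z$ be any infinite admissible sequence from $x^0$. Applying \eqref{eq:key} with horizons $\tau,\dots,T-1$ gives
\[
V_T(x^0)\le\sum_{t=0}^{T}\ell(\hat z(t))+(1-\mu)^{T-\tau}V_\tau(x^0).
\]
Take the infimum over $\hat z$ and use the first inequality in \eqref{eq:rate} with $k=0$ to obtain (iii).
\end{proof}

\begin{corollary}\label{cor:uniform}
Choose the constants as in Remark~\ref{rem:uniform}. Let the target be constant, $x^0\in(1-\delta)\Cinf$ and $T\ge\tau_\delta$, and put $\beta_k=(\tau_\delta+4/\mu)(1-\mu)^{k-\tau_\delta-1}$. Then
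\begin{align*}
\frac1M\sum_i\|z^k-z_r\|_i^2&\le\beta_kD_{\max}^2&&\text{for the sum cost},\\
\max_i\|z^k-z_r\|_i^2&\le\beta_k\frac{L^2}{\varepsilon^2}\max_i\|(x^0-x_r,0)\|_i^2&&\text{for the max cost}.
\end{align*}
In a uniform family, $\tau_\delta$, $\beta_k$ and $L$ can be taken independent of the network and of $T$.
\end{corollary}
\begin{proof}
Combine \eqref{eq:rate} with Lemma~\ref{lem:initial}. For the sum cost, use $D^2\le MD_{\max}^2$. For the max cost, use \eqref{eq:norm} and $\kappa D/r\le L$.
\end{proof}

\begin{remark}
Consider a uniform family and an error tolerance that is a fixed fraction of $D_{\max}$. In the setting of Corollary~\ref{cor:uniform}, every subsystem meets the tolerance after $O(1+\log(M/\delta))$ steps with the sum cost, and after $O(1+\log(1/\delta))$ steps with the max cost. For piecewise constant references, Theorem~\ref{thm:main} applies anew after each change, with some $\tau\le T$. A reference that violates Assumption~\ref{as:target} can be replaced by the nearest equilibrium in $(1-\varepsilon)\Z$.
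\end{remark}

\section{Examples}

All examples are treated analytically and use the sum cost. Both RTI and the scheme of \cite{limon} minimize
\begin{equation}\label{eq:oldcost}
\sum_{t=0}^{T-1}\|z(t)-z_e\|^2+\|x(T)-x_e\|_P^2+\|x_e-x_r\|_S^2 ,
\end{equation}
where $z_e=(x_e,u_e)$ is an artificial equilibrium and $S\succ0$.

\subsection{Benchmark Examples}

In both scalar examples, $Q=R=1$ and the target is the origin.

\emph{The delay $\tau$ is necessary.} Let $x^+=2x+u$ with $|x|,|u|\le1$, so that $\Cinf=[-1,1]$. From $x^0=1-2^{-\tau}$, the input $u=-1$ reaches the origin in $\tau$ steps. Hence $x^0\in\F_\tau$ and $V_\tau(x^0)\le2\tau$. Since $1-x^+\le2(1-x)$, every admissible sequence has $x^k\ge1/2$ for $k<\tau$. Thus the delay in \eqref{eq:rate} cannot be reduced to a smaller fixed fraction of $\tau$, and the order $\log(1/\delta)$ of the delay in Corollary~\ref{cor:uniform} is optimal.

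In this example every point of $(-1,1)$ is the state of an interior equilibrium, and is feasible for RTI with the gain $K_0$ and a small radius. No controller satisfies a uniform exponential bound on that set. Some loss, as in Proposition~\ref{prop:region}, is therefore unavoidable.

\emph{The order $1/L$ of the rate is optimal.} Let $x^+=x+u$ with $|x|\le1$ and $|u|\le1/(4p)$, for an integer $p\ge2$. Take $K_0=-1$, $P=\kappa^2=2$ and $\rho=\varepsilon=1/2$. Then \eqref{eq:norm} and \eqref{eq:omega} hold with the norm $\|\cdot\|_P$ and $L=8p$, so $\mu=1/(64p)$. The state $x^0=1/2$ lies in $\F_0$, and $V_0(x^0)\le48p$. Every admissible sequence has $x^k\ge1/2-k/(4p)$, so $\sum_{k\ge p}\ell(z^k)\ge p/48$. If \eqref{eq:rate} holds with $\mu'$ in place of $\mu$, then $(1-\mu')^{p-1}\ge48^{-2}$. This forces $\mu'\le8/(p-1)\le1024\mu$.

\subsection{An Example on Which RTI Does Not Converge}

RTI minimizes \eqref{eq:oldcost} over admissible sequences, equilibria $z_e$ in the interior of $\Z$, and $\vartheta\in\Theta$ with $(c,v)=z_e$, $a>0$ and $x(T)\in\X_f(\vartheta)$. It also imposes the stability LMIs of \cite[Proposition 3.4]{rti}. To state them, let $K=Y\Lambda^{-1}$ and
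\[
\Delta_i(x)=\|((A+BK)x)_i\|_{P_i}^2+\|(x,Kx)\|_i^2-\|x_i\|_{P_i}^2 .
\]
By a Schur complement, those LMIs ask for block-diagonal matrices $H_i$ such that $a_i^{-1}\Delta_i(\Lambda s)\le s_{N_i}^\top H_is_{N_i}$ and $\sum_is_{N_i}^\top H_is_{N_i}\le0$ for all $s$. They imply
\begin{equation}\label{eq:weighted}
\sum_ia_i^{-1}\Delta_i\le0 ,
\end{equation}
and are equivalent to \eqref{eq:weighted} when each form $\Delta_i$ is block diagonal. The usual decrease argument for \eqref{eq:oldcost} needs the different inequality $\sum_i\Delta_i\le0$.

Consider two neighbouring subsystems with states $x_1=(\xi_1,\xi_2)$ and $x_2$, and the controllable dynamics
\[
\xi_1^+=u_1,\qquad\xi_2^+=\xi_1,\qquad x_2^+=10(\xi_1-2\xi_2)+u_2 .
\]
The inputs are bounded by $1$ and the state components by $10^4$ in absolute value. Let $T=2$, $z_r=0$, $q=10^{-4}$ and
\[
Q_i=qI_3,\qquad R_i=q,\qquad P_1=\diag(2,1),\qquad P_2=1,\qquad S=10^5I_3 .
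\]
For the gain $K_0x=(0,-10(\xi_1-2\xi_2))$, both $\Delta_i$ are block diagonal and $\Delta_1+\Delta_2\le(502q-1)x^\top x$. So $P$ satisfies the offline design inequalities. We do not claim that it optimizes an offline objective, a property that the proof in \cite{rti} does not use.

\begin{prop}
From $x^0=(1,1,0)$, RTI has a minimizer at every step, and every resulting closed loop satisfies $x_1^k=(1,1)$ for all $k$.
\end{prop}
\begin{proof}
Let the current state be $(1,1,x_2)$ with $|x_2|\le11$. The equilibria are $x_e=(v_1,v_1,v_2-10v_1)$ with $u_e=v$. For any $v\in(-1,1)^2$, choose $K=0$ and $a=(4,4000)$. Then
\[
\Delta_1=qx^\top x-x_1^\top x_1,\qquad\Delta_2=100(\xi_1-2\xi_2)^2+qx^\top x-x_2^2 .
\]
Both forms are block diagonal, and \eqref{eq:weighted} holds because
\[
\Delta_1+10^{-3}\Delta_2\le(1.001q-\tfrac12)x_1^\top x_1+(1.001q-10^{-3})x_2^2\le0 .
\]
The LMIs \eqref{eq:lmi} hold with $\nu_{i1}=a_i$ and $\nu_{i2}=0$, since $\xi_1^2\le\|x_1\|_{P_1}^2$ and $100(\xi_1-2\xi_2)^2\le450\|x_1\|_{P_1}^2$. Also $\zeta(\vartheta,\B)\subseteq\Z$. All inputs $u(0),u(1)\in[-1,1]^2$ respect the state constraints and give $x(2)\in\X_f(\vartheta)$, because the two local distances from the centre are at most $\sqrt{12}$ and $42$.

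Thus RTI minimizes \eqref{eq:oldcost} over $u(0),u(1)\in[-1,1]^2$ and $v\in(-1,1)^2$. Setting all of these to zero costs less than $401$. Any minimizer over the closed box therefore has $x_e^\top x_e<0.064^2$, and so $|v_1|,|v_2|<0.71$. Hence the minimum of RTI is attained. At a minimizer, half the derivative of the cost with respect to $u_1(0)$ is
\[
(1+3q)(u_1(0)-v_1)+10\big(10(u_1(0)-2)+u_2(1)-x_{e,2}\big)<0 ,
\]
where $x_{e,2}=v_2-10v_1$. Therefore $u_1(0)=1$. The next state is $(1,1,-10+u_2(0))$, which has the same form as the current one.
\end{proof}

Hence the convergence from every feasible state asserted in the proof of \cite[Theorem 4.1]{rti} does not follow from the design inequalities. For the present scheme with $\varepsilon=1/2$, zero inputs and the set with centre $0$ and radii $(2,2000)$ show that $x^0\in\F_2$. Theorem~\ref{thm:main} therefore applies with the same horizon.

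\subsection{Interconnected System Example}

We now show that the dependence on $M$ in standard MPC for tracking is real. Fix $T\ge1$ and put
\[
d=T+2,\qquad\sigma=80d,\qquad p=M-1\ge960d^2,\qquad\eta=12d\sigma/p\le1 .
\]
The network is a star. The hub is a delay line with $g_1^+=u_0$ and $g_{l+1}^+=g_l$ for $1\le l<d$. Leaf $j\in\{1,\dots,p\}$ has dynamics $\xi_j^+=u_j$ and $\bar\xi_j^+=\xi_j$. All state components and inputs lie in $[-1,1]$, and
\begin{equation}\label{eq:gate}
\sigma(\xi_j-\bar\xi_j)-\eta g_1+g_d\le1+\eta\qquad(1\le j\le p).
\end{equation}
The global weights $Q,R,S$ are identities and $K_0=0$. The Lyapunov equation gives the block $\diag(d,\dots,1)$ of $P$ for the hub and $\diag(2,1)$ for each leaf. The initial state is zero. The target has the hub at zero and $\xi_j=\bar\xi_j=u_j=1/2$.

The scheme of \cite{limon}, which is the centralized baseline in \cite{rti}, minimizes \eqref{eq:oldcost} with $z_e\in\lambda\Z$. We allow any $\lambda\in[3/4,1)$. Its terminal constraint requires the prediction, continued forever with the terminal controller (here $u=u_e$), to be admissible.

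\begin{prop}
Under the scheme of \cite{limon}, $\xi_j^k\le1/4$ for all leaves and all $k\le p/(120d)$. Under \eqref{eq:mpc} with the same horizon and $\varepsilon=1/2$, the constants can be chosen so that $\mu$ is independent of $M$ and
\[
\frac1p\|z^k-z_r\|^2\le\frac9{4\mu}(1-\mu)^{k-1}.
\]
\end{prop}
\begin{proof}
The problem of \cite{limon} is strictly convex, so all leaves behave identically and we drop the index $j$. Let $v$ be the artificial equilibrium value of a leaf. By \eqref{eq:gate}, $\xi$ increases by at most $4/\sigma$ per step. The predicted $\xi$ equals $v$ from time $T+1$ on. Hence $v-\xi$ and $v-\bar\xi$ are at most $4d/\sigma=1/20$ at the current state.

Suppose that $\xi\le1/4$ and that the optimal solution has $u_0(0)<1$. Increase $u_0(0)$ by a small $h>0$, and increase $v$ and all predicted leaf inputs by $\eta h/\sigma$. The latter quantities were at most $3/10$, so the box constraints and $z_e\in\lambda\Z$ still hold. The left side of \eqref{eq:gate} changes only at prediction time $d$. There $\xi=\bar\xi$, so \eqref{eq:gate} follows from the box constraints. The perturbation is therefore feasible.

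The hub cost depends on $u_0(0)$ through $(d+1)(u_0(0)-u_{e,0})^2$, whose derivative is at most $4(d+1)$. The terms of a leaf that change are $2(\xi-v)^2+(\bar\xi-v)^2+2(v-\frac12)^2$. Their derivative in $v$ is
\[
8(v-\xi)+2(v-\bar\xi)+4(\xi-\tfrac12)\le-\tfrac12 .
\]
The total derivative in $h$ is at most $4(d+1)-p\eta/(2\sigma)=4-2d<0$, which contradicts optimality. Thus $u_0^k=1$ whenever $\xi^k\le1/4$.

Let $k^*$ be the first time with $\xi^{k^*}>1/4$, if there is one. We have $\xi^k\le1/20$ for $k<d$. For $d\le k\le k^*$ we have $g_d^k=1$, so \eqref{eq:gate} gives $\xi^k-\xi^{k-1}\le2\eta/\sigma=24d/p$. Hence $1/4<1/20+24dk^*/p$, that is, $k^*>p/(120d)$.

For \eqref{eq:mpc}, take $\kappa^2=d$ and $\rho=1-1/(2d)$. Then $A_0^d=0$ and $\rho^d\ge1/2$. For $w\in\X-\X$, all entries of $A_0^tw$ lie in $[-2,2]$, so $EA_0^tw\in4(\sigma+1)\Z$. Thus $L=8(\sigma+1)$ satisfies \eqref{eq:omega}, and $\mu$ does not depend on $M$. The choice $\vartheta=0$, $w=0$ gives $V_0(0)\le9p/(4\mu)$. Now apply \eqref{eq:rate} with $\tau=0$.
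\end{proof}

\section{Conclusion}

We have given a distributed MPC scheme with reconfigurable terminal ingredients that tracks targets with a constraint margin at an explicit exponential rate. The same rate governs its suboptimality as the horizon grows. The rate is independent of the horizon and, in uniform families, of the network. The analysis assumes an exact linear model and exact optimization. It does not bound the number of communication rounds that a distributed solver needs.

\section*{Appendix}

We write $b=2/(1-\rho)$. By \eqref{eq:mu},
\begin{equation}\label{eq:consts}
\rho\varepsilon+2\mu L\le\varepsilon,\qquad b\mu\kappa^2\le1,\qquad b\rho=b-2 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:terminal}]
Let $(y,w,\vartheta)$ attain $V_0(x)$, write $y=c+\Lambda s$ with $s\in\B$, and abbreviate $\chi=\chi(\vartheta)$. Put
\[
z=\zeta(\vartheta,s)+Ew\in(1-\varepsilon)\Z+\varepsilon\Z=\Z .
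\]
The state part of $z$ is $x$, and we let $u$ be its input part. By Proposition~\ref{prop:theta}, $Ax+Bu=y^++A_0w$ with $y^+\in\X_f(\vartheta)\subseteq\X$. The point $y^+$ is the state part of $\zeta(\vartheta,s')$ for some $s'\in\B$. Proposition~\ref{prop:chi} and \eqref{eq:norm} therefore give
\begin{equation}\label{eq:bounds}
\ell(z)\le2\chi^2+2|w|^2,\qquad|y^+-x_r|\le\kappa\chi .
\end{equation}

Let $\omega=(1-\theta)(1-\mu)$ and define
\begin{align*}
\vartheta'&=\omega\vartheta+(1-\omega)\vartheta_{z_r},\qquad y'=\omega y^++(1-\omega)x_r,\\
w'&=(1-\theta)\big(A_0w+\mu(y^+-x_r)\big)+\theta(\hat x-x_r).
\end{align*}
Then $y'+w'=x'$. Assumption~\ref{as:target} and Proposition~\ref{prop:theta} give $\vartheta_{z_r}\in(1-\varepsilon)\Theta$, and hence $\vartheta'\in(1-\varepsilon)\Theta$. The condition $y\in\X_f(\vartheta)$ is jointly convex in $(y,\vartheta)$, so $y'\in\X_f(\vartheta')$. By \eqref{eq:omega} and \eqref{eq:consts},
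\[
w'\in(\rho\varepsilon+\mu L+\theta L)\Omega\subseteq\varepsilon\Omega .
\]
Thus $x'\in\F_0$.

It remains to bound the cost. By \eqref{eq:norm}, \eqref{eq:bounds} and convexity of the square,
\[
|A_0w+\mu(y^+-x_r)|^2\le(\rho|w|+\mu\kappa\chi)^2\le\rho|w|^2+\frac{\mu^2\kappa^2\chi^2}{1-\rho}.
\]
Since $\kappa\ge1$, \eqref{eq:consts} gives $b\mu^2\kappa^2/(1-\rho)=\frac12(b\mu\kappa)^2\le\frac12$. It also gives $b|\hat x-x_r|^2\le b\kappa^2\ell(\hat z)\le\ell(\hat z)/\mu$. By convexity of $|\cdot|^2$,
\[
b|w'|^2\le(1-\theta)\big((b-2)|w|^2+\tfrac12\chi^2\big)+\frac\theta\mu\ell(\hat z).
\]
Moreover $\chi(\vartheta_{z_r})=0$, so $\chi(\vartheta')^2\le\omega^2\chi^2\le\omega\chi^2$ and
\[
\frac3\mu\chi(\vartheta')^2\le(1-\theta)\Big(\frac3\mu-3\Big)\chi^2 .
\]
Adding the last two inequalities gives
\[
V_0(x')\le(1-\theta)\big(V_0(x)-2|w|^2-\tfrac52\chi^2\big)+\frac\theta\mu\ell(\hat z).
\]
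The claim follows from \eqref{eq:bounds}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:horizon}]
Let $z(0),\dots,z(T-1),x(T)$ be optimal at $x$, so that $V_T(x)=\sum_{t<T}\ell(z(t))+V_0(x(T))$. Append the pair $z(T)$ that Lemma~\ref{lem:terminal} provides at $x(T)$. With $\theta=0$, that lemma shows that the extended sequence is feasible for horizon $T+1$ and costs at most $V_T(x)$.

Now consider $z'(t)=(1-\mu)z(t)+\mu\hat z(t)$ for $0\le t\le T$. This sequence starts at $x$. It is admissible because the dynamics are linear and $\Z$ is convex. Its terminal state is $(1-\mu)x(T+1)+\mu\hat x(T+1)$. By Lemma~\ref{lem:terminal} with $\theta=\mu$ and $\hat z=\hat z(T+1)$, this state lies in $\F_0$. The cost bound of that lemma and convexity of $\ell$ give
\begin{align*}
V_{T+1}(x)&\le\sum_{t=0}^T\big[(1-\mu)\ell(z(t))+\mu\ell(\hat z(t))\big]\\
&\qquad+(1-\mu)\big[V_0(x(T))-\ell(z(T))\big]+\ell(\hat z(T+1))\\
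&=(1-\mu)V_T(x)+\mu\sum_{t=0}^T\ell(\hat z(t))+\ell(\hat z(T+1)).
\end{align*}
Subtracting $\sum_{t=0}^{T+1}\ell(\hat z(t))$ gives \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:initial}]
By \eqref{eq:norm}, $\|EA_0^tw\|\le\rho^t|w|$. So $|w|\le\varepsilon r$ implies $w\in\varepsilon\Omega$. The first claim follows by taking $\vartheta=\vartheta_{z_r}$, $y=x_r$ and $w=x-x_r$.

Next let $x=(1-\delta)\hat x(0)$, where $\hat z$ is an infinite admissible sequence. Put $\gamma=1+(1-\rho)/L$ and $\delta_t=\min\{1,\gamma^t\delta\}$. Define $w_0=0$ and
\[
w_{t+1}=A_0w_t+(\delta_{t+1}-\delta_t)\hat x(t+1),\qquad z(t)=(1-\delta_t)\hat z(t)+Ew_t .
\]
The sequence $z$ starts at $x$. It obeys the dynamics, since
\[
[A\ B]z(t)=(1-\delta_t)\hat x(t+1)+A_0w_t=(1-\delta_{t+1})\hat x(t+1)+w_{t+1}.
\]
If $w_t\in\delta_t\Omega$, then $\X\subseteq L\Omega$ gives
\[
w_{t+1}\in\big(\rho\delta_t+(\gamma-1)L\delta_t\big)\Omega=\delta_t\Omega\subseteq\delta_{t+1}\Omega .
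\]
By induction, $w_t\in\delta_t\Omega$ and hence $z(t)\in\Z$ for all $t$.

Write $\tau_\delta=t_1+t_2$ for the two terms in its definition. Since $\ln\gamma\ge(1-\rho)/(2L)$, we have $\delta_t=1$ for $t\ge t_1$. From then on, $x(t)=w_t\in\rho^{t-t_1}\Omega$. Since $\rho^{t_2}\le\varepsilon$, we get $x(\tau_\delta)\in\varepsilon\Omega$. Thus $\vartheta=0$, $y=0$ and $w=x(\tau_\delta)$ complete a feasible solution.

Each stage costs at most $D^2$, while $|w|\le\kappa\|Ew\|\le\kappa D$ and $\chi(0)=\|z_r\|\le D$. By \eqref{eq:consts}, the total is at most $(\tau_\delta+4/\mu)D^2$. This is the stated bound when $|x-x_r|\ge\varepsilon r$. Otherwise the bound follows from the first claim, together with $V_{\tau_\delta}\le V_0$, $b\le1/\mu$ and $\varepsilon r\le D$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{limon} D. Limon, I. Alvarado, T. Alamo and E. F. Camacho. MPC for tracking piecewise constant references for constrained linear systems. \emph{Automatica}, 44(9), 2008.

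\bibitem{ferramosca} A. Ferramosca, D. Limon, I. Alvarado and E. F. Camacho. Cooperative distributed MPC for tracking. \emph{Automatica}, 49(4), 2013.

\bibitem{conte13} C. Conte, M. N. Zeilinger, M. Morari and C. N. Jones. Cooperative distributed tracking MPC for constrained linear systems: theory and synthesis. \emph{IEEE Conference on Decision and Control}, 2013.

\bibitem{darivianakis} G. Darivianakis, A. Eichler and J. Lygeros. Distributed model predictive control for linear systems with adaptive terminal sets. \emph{IEEE Transactions on Automatic Control}, 65(3), 2020.

\bibitem{rti} A. Aboudonia, A. Eichler, F. Cordiano, G. Banjac and J. Lygeros. Distributed model predictive control with reconfigurable terminal ingredients for reference tracking. arXiv:2007.00427. Our statements about this paper refer to the arXiv text.

\bibitem{dst} A. Aboudonia, G. Banjac, A. Eichler and J. Lygeros. Online computation of terminal ingredients in distributed model predictive control for reference tracking. \emph{European Control Conference}, 2022. arXiv:2207.09216.

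\bibitem{koehler20} J. K\"ohler, M. A. M\"uller and F. Allg\"ower. A nonlinear tracking model predictive control scheme for dynamic target signals. \emph{Automatica}, 118, 2020. arXiv:1911.03304.

\bibitem{koehler23} M. K\"ohler, L. Kr\"ugel, L. Gr\"une, M. A. M\"uller and F. Allg\"ower. Transient performance of MPC for tracking. \emph{IEEE Control Systems Letters}, 7, 2023. arXiv:2303.10006.

\bibitem{gruene} L. Gr\"une and A. Rantzer. On the infinite horizon performance of receding horizon controllers. \emph{IEEE Transactions on Automatic Control}, 53(9), 2008.

\bibitem{bacic} M. Bacic, M. Cannon, Y. I. Lee and B. Kouvaritakis. General interpolation in MPC and its advantages. \emph{IEEE Transactions on Automatic Control}, 48(6), 2003.

\bibitem{nguyen} H.-N. Nguyen, P.-O. Gutman, S. Olaru and M. Hovd. Implicit improved vertex control for uncertain, time-varying linear discrete-time systems with state and control constraints. \emph{Automatica}, 49(9), 2013.

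\bibitem{blanchini} F. Blanchini. Set invariance in control. \emph{Automatica}, 35(11), 1999.

\bibitem{gilbert} E. G. Gilbert and K. T. Tan. Linear systems with state and control constraints: the theory and application of maximal output admissible sets. \emph{IEEE Transactions on Automatic Control}, 36(9), 1991.

\bibitem{mulagaleti} S. K. Mulagaleti, B. Houska, M. Zanon and M. E. Villanueva. On piecewise quadratic terminal costs for MPC. arXiv:2605.18510, 2026.

\bibitem{fagiano} L. Fagiano and A. R. Teel. Generalized terminal state constraint for model predictive control. \emph{Automatica}, 49(9), 2013.

\end{thebibliography}

\end{document}
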